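# The Basin of Attraction of Anticipatory Replicator Dynamics Near Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**— Arslan and Shamma showed that derivative action can make a mixed Nash equilibrium locally stable, and left its global behavior open. We determine how far from equilibrium it can work in their single population rock-paper-scissors game, in which a tie pays $\varepsilon>0$. We allow $r$ derivative filters in parallel, with arbitrary positive gains and rates; their model has $r=1$. If a population resting at equilibrium is displaced, the largest relative entropy radius from which any tuning guarantees its return is $(\frac12+o(1))(3/\varepsilon^2)^r$, as $\varepsilon\to0$ with $r$ fixed. A radius of order $\varepsilon^{-2r}$ is also attainable in every game with linear rewards that lies within $\varepsilon$ of a given nondegenerate zero-sum game with a completely mixed equilibrium.

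## I. ANTICIPATION AND BASINS OF ATTRACTION

Local stability says that a population recovers from sufficiently small shocks. It does not say what happens after a shock that leaves some action nearly extinct.

Building on [13], Arslan and Shamma [3] introduced anticipatory replicator dynamics, in which rewards are evaluated at a forecast strategy. They characterized local stability for fast filters through the eigenvalues of a Jacobian. Their simulations show convergence in the chaotic game of [12] and in an unstable single population game. They suggested that the basin of attraction may be large, and posed global stability as an open question.

Later work has extended the local theory. Toonsi and Shamma [14] locally stabilize any regular completely mixed equilibrium with higher-order replicator dynamics, and [2] gives local obstructions for stable filters. Global convergence is known under structural assumptions, such as contractivity of the game; see [1], [6], [10]. Those results do not cover the unstable example of [3], and we know of no estimate of its basin.

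In this paper, we determine the best possible basin in that example when the instability $\varepsilon$ is small. The mechanism is that a filter with gain $\gamma$ damps oscillations whose relative entropy lies roughly between $\varepsilon\gamma$ and $\gamma/\varepsilon$. Filters with suitably spaced gains cover adjacent ranges, and a gap between the ranges traps a persistent oscillation.

Several ingredients are classical. Relative entropy is the usual Lyapunov function for replicator dynamics [8], and related Bregman functions are used for higher-order dynamics in [6], [10]. The comparison with best response cycles near the boundary comes from [7]; see also [4], [5], [9]. Geometrically spaced lead filters are familiar from approximations of fractional derivatives [11].

Sections II and III set up the models. Section IV proves the general convergence result. Section V states the sharp result for rock-paper-scissors, and Sections VI and VII prove its two halves. Section VIII concludes.

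## II. MODELS OF LEARNING

There are one or more populations, with $n$ actions in total. The state $x$ lies in a product of simplices $\Delta\subset\mathbb R^n$, and the reward vector is $Mx$. This includes single population, two-player, and polymatrix games. Replicator dynamics are $\dot x=F(x,Mx)$, where

$$F_i(x,w)=x_i\Big(w_i-\sum_{j\sim i}x_jw_j\Big)$$

and $j\sim i$ means that $j$ and $i$ belong to the same population. Let $\Pi$ be the orthogonal projection onto the tangent space $\mathcal T$ of $\Delta$.

A game $S$ is *zero-sum* if $\xi^TS\xi=0$ for all $\xi\in\mathcal T$. We call it *nondegenerate* if, at every rest point of its replicator dynamics, no unused action earns the same reward as the used actions of its population.

For a face of $\Delta$ with action set $I$, call a point $w$ of its affine hull *$I$-indifferent* if $(Sw)_i=(Sw)_j$ for all $i\sim j$ in $I$. Nondegeneracy has the following consequence.

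**(N)** If the closed face contains an $I$-indifferent point, then this point has support $I$ and is the only $I$-indifferent point.

Indeed, such a point is a rest point, so it must use all of $I$. The line joining it to a second one would meet the boundary of the face in an $I$-indifferent point, which is impossible.

In particular, there are finitely many rest points. If $S$ has a completely mixed equilibrium, then $\Pi S$ is invertible on $\mathcal T$. Every nearby $M$ then has a unique completely mixed equilibrium $x^*$, which depends continuously on $M$.

*Rock-Paper-Scissors:* Let

$$A_\varepsilon=R+\varepsilon I_3,\qquad R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$

The single population game $R$ is zero-sum and nondegenerate. So is the two-player game $(A_b,A_{-b})$ for $|b|<1$, because no two actions tie against a pure strategy, and all three tie only against the uniform strategy. The chaotic example of [3], [12] has $b=1/2$.

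Up to relabeling and an affine change of rewards, the single population example of [3] is $A_\varepsilon$ with $\varepsilon=-a/(2+a)$, where $a$ is the parameter used there.

## III. ANTICIPATORY LEARNING WITH SEVERAL FILTERS

Given gains $\gamma_k>0$ and rates $\lambda_k>0$, consider

$$\dot x=F(x,M\hat x),\qquad \hat x=x+\sum_{k=1}^r\gamma_k\dot y_k,\qquad \dot y_k=\lambda_k(x-y_k),\tag{1}$$

with $y_k(0)\in\Delta$. The case $r=1$ is the model of [3]. We call $g_k=\gamma_k\lambda_k$ the *weight* of filter $k$.

Let $D(y,x)=\sum_iy_i\log(y_i/x_i)$. The *depth* of a state $x$ is $D(x^*,x)$. Define

$$z=\Pi(\log x-\log x^*),\qquad \eta_k=y_k-x^*,\qquad V=D(x^*,x)+\sum_kg_kD(y_k,x).$$

Then

$$\dot z=\Pi M\Big(x-x^*+\sum_k\gamma_k\dot\eta_k\Big).\tag{2}$$

The derivative of $D(x^*,x)$ is $(x-x^*)^TM\hat x$. That of $D(y_k,x)$ is $(x-y_k)^TM\hat x-\lambda_k[D(y_k,x)+D(x,y_k)]$. Since $\Pi Mx^*=0$, the reward terms in $\dot V$ add up to $(\hat x-x^*)^TM(\hat x-x^*)$. Hence, if $S$ is zero-sum and $\|M-S\|\le\varepsilon$,

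$$\dot V\le\varepsilon|\hat x-x^*|^2-\sum_k\frac{g_k^2}{\gamma_k}D(y_k,x).\tag{3}$$

We also need a linear estimate that is uniform in the gains and rates.

*Lemma 1:* Suppose $\dot\eta_k=\lambda_k(\xi-\eta_k)$ and $\dot f=\xi+\sum_k\gamma_k\dot\eta_k$. If all $\eta_k(0)=0$, then

$$\gamma_k|\eta_k(t)|\le4^r\sup_{0\le t'\le t}|f(t')-f(0)|.$$

If instead the rates are distinct and all signals are bounded on $\mathbb R$, then $\gamma_k|\eta_k|\le2\cdot4^r\sup|f|$.

*Proof:* In the first case we may merge filters with equal rates. For this proof, order the rates as $0=\lambda_0<\lambda_1<\dots<\lambda_r$. The transfer function from $f-f(0)$ to $\gamma_k\eta_k$ is

$$H_k(s)=\frac{g_k/(s+\lambda_k)}{1/s+\sum_lg_l/(s+\lambda_l)}.$$

The zeros $-\nu_l$ of the denominator satisfy $\lambda_{l-1}<\nu_l<\lambda_l$. Thus $H_k$ is a positive constant times

$$\prod_{l\le k}\frac{s+\lambda_{l-1}}{s+\nu_l}\prod_{l>k}\frac{s+\lambda_l}{s+\nu_l}.$$

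A factor in the first product has peak-to-peak gain at most $2$, and value at least $1/2$ at $s=\lambda_k$. A factor in the second has gain $\lambda_l/\nu_l$, and value at least half of that at $s=\lambda_k$. The total gain is therefore at most $4^rH_k(\lambda_k)\le4^r$.

Nonzero initial states add a transient with exponents $-\nu_l$. Sending the initial time to $-\infty$ gives the second claim. ∎

## IV. ANALYSIS: CONVERGENCE NEAR ZERO-SUM GAMES

*Theorem 1:* Let $S$ be a nondegenerate zero-sum game with a completely mixed equilibrium, and fix $r\ge1$. There is $c_0>0$ such that the following holds for $0<\varepsilon\le c_0^2$. Set

$$\gamma_k=1/\lambda_k=(c_0/\varepsilon)^{2k-1}.$$

For every $M$ with $\|M-S\|\le\varepsilon$, the stationary point $x=y_1=\dots=y_r=x^*$ of (1) is asymptotically stable. It attracts every solution with

$$D(x^*,x(0))\le(c_0/\varepsilon)^{2r},$$

whatever the initial filter states in $\Delta$.

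The gains do not depend on the perturbation $M-S$. The theorem applies, for example, to all sufficiently small general-sum perturbations of the chaotic game in [12].

Our proofs argue by contradiction along sequences of games and solutions. We suppress the sequence index and pass to subsequences freely. The letters $c,C$ denote positive constants independent of that index.

In the next two lemmas, $S$ is as in Theorem 1, the weights $g_k$ are fixed, and

$$\|M-S\|\le\varepsilon\to0,\qquad\gamma_1\to\infty,\qquad\gamma_k/\gamma_{k+1}\to0.$$

Then $\hat x$ is bounded, $\dot V\le C\varepsilon$, and $c|z|-C\le V\le C(|z|+1)$.

*Lemma 2:* Let $\Omega$ be a compact invariant set on which $x$ is completely mixed, and suppose $v=\max_\Omega V>0$.

(a) If $v\to\infty$ and $v=O(\gamma_k)$, then $v/\gamma_k=O(\varepsilon)$.

(b) If $v$ is bounded, then $1/\gamma_1=O(\varepsilon)$.

*Proof:* Put $Z=\max_\Omega|z|$. Applying Lemma 1 to (2) gives

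$$|\eta_l|\le CZ/\gamma_l\quad\text{on }\Omega,\qquad l=1,\dots,r.\tag{4}$$

At a point of $\Omega$ where $V=v$, we have $\dot V=0$.

In case (a), (2) and (4) bound the integral of $x-x^*$ over any time interval by $Cv$. So on intervals of length $C'/\lambda_k$, with $C'$ large, each $x_i$ has average at least $x_i^*/2$. Every coordinate of $y_k$ is therefore bounded below. At the maximum point this gives $D(y_k,x)\ge cv$, and (3) proves the claim.

In case (b), $Z$ is bounded and $\eta_l=o(Z)$. At the maximum point, $|z|$ and $|x-y_1|$ are thus comparable to $Z$. Now (3) gives $0\le C\varepsilon Z^2-cZ^2/\gamma_1$. ∎

*Lemma 3:* There is a constant $L$ with the following property. Suppose $v/\gamma_k\to\infty$, a solution has $V\le v$ on $[0,Lv]$, and $V(Lv)=v$. Suppose also that $\eta_l\to0$ uniformly on this interval for all $l>k$. Then $\gamma_k/v=O(\varepsilon)$.

*Proof:* We show that

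$$\int_0^{Lv}D(y_k,x)\,dt\ge c\gamma_k^2.\tag{5}$$

Integrating (3) then gives $0\le C\varepsilon Lv-c\gamma_k$, as required. Suppose instead that the integral is $o(\gamma_k^2)$. Note that $V\ge v/2$ throughout, because $\dot V\le C\varepsilon$.

*Limit paths.* Take any times $t_0\in[0,(L-1)v]$. The functions

$$y_k(t_0+t/\lambda_k),\qquad\lambda_k\log x_i(t_0+t/\lambda_k)$$

are uniformly Lipschitz in $t$. Pass to locally uniform limits $y(t)$ and $\zeta_i(t)\in[-\infty,0]$. Our supposition forces $\zeta_i(t)=0$ whenever $y_i(t)>0$. Some $\zeta_i$ is identically $-\infty$, since $V/\gamma_k\to\infty$. Thus $y$ never has full support. Its support is nondecreasing in time, since $y'\ge-y$.

On this time scale, $x$ converges weakly to $y+y'$. The terms $\gamma_l\dot y_l$ with $l<k$ converge weakly to zero. Writing $G=1+\sum_{l>k}g_l$ and $\beta=1+g_k/G$, we obtain the weak limit

$$\hat x-x^*\rightharpoonup G(y+\beta y'-x^*).$$

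On an interval where $y$ has support $I$, the functions $\zeta_i$, $i\in I$, all vanish. Hence $y+\beta y'$ is $I$-indifferent almost everywhere on that interval.

Let $I$ be the eventual support. Long time averages of $y+\beta y'$ accumulate in the closed face. By (N), there is a unique $I$-indifferent point $p$, and it has support $I$. Whenever $y$ has support $I$,

$$y'=(p-y)/\beta.\tag{6}$$

So $y(t)\to p$. A diagonal argument gives times $t_1=t_0+o(v)$ at which $y_k(t_1)\to p$.

*Growth of the support.* Fix $\delta>0$ smaller than every positive coordinate of every rest point of $S$. Take it small enough that $|\Pi Sw|\ge c$ whenever $w$ is within $\delta$ of a boundary rest point.

If $y_k$ stays within $\delta$ of $p$ for a time $T$, then (2) moves $z$ by at least $(c-o(1))T-O(\gamma_k)$. Since $|z|\le Cv$, there is a first time $t_2\in[t_1,t_1+C_1v]$ at which $|y_k-p|=\delta$. Here $C_1$ depends only on $S$ and the weights.

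Take a limit path based at $t_2$. It is also defined on a short interval $[-c,0]$, where $|y-p|\le\delta$. So its support contains $I$ from time $-c$ onward. If its eventual support were $I$, then (6) would hold from time $-c$, and $|y-p|$ would strictly decrease. This contradicts $|y(0)-p|=\delta$.

The new path therefore converges to a rest point with strictly larger support. With $L=(n+2)(C_1+1)$, there is time to repeat this step $n$ times, which is impossible. This proves (5). ∎

*Proof of Theorem 1:* Otherwise there are counterexamples with $c_0\to0$. Put $\tau=c_0/\varepsilon$, so that $\tau\to\infty$ and $\varepsilon\tau\to0$.

The stated initial conditions have $V\le v_0/4$, where $v_0=C\tau^{2r}$. Reaching $V=v_0$ would take longer than $Lv_0$, because $\dot V\le C\varepsilon$. Lemma 3 with $k=r$, applied just before the first such time, would give $1/\tau=O(\varepsilon)$. So $V<v_0$ forever.

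Let $\Omega$ be the $\omega$-limit set of the whole compact set of initial conditions, and suppose $v=\max_\Omega V>0$. Lemma 2(b) excludes bounded $v$. Choose $k$ with $\tau^{2k-2}\le v\le C\tau^{2k}$.

- If $v=O(\gamma_k)$, then Lemma 2(a) gives $1/\tau=O(\varepsilon)$.
- If $v/\gamma_k\to\infty$, then (4) gives $\eta_l\to0$ for $l>k$. Lemma 3, applied to an orbit segment ending at the maximum point, again gives $1/\tau=O(\varepsilon)$.

Both cases are contradictory, so $\Omega$ is the stationary point. That point attracts a neighborhood uniformly, and hence is asymptotically stable. ∎

## V. SINGLE POPULATION DYNAMICS

From now on, $M=A_\varepsilon$ and $x^*=(1/3,1/3,1/3)$. The depth of $x$ is $-\frac13\log(27x_1x_2x_3)$.

Suppose the population has rested at equilibrium, so that $y_k(0)=x^*$, and is then displaced to $x(0)$. The *recovery depth* is the supremum of the $\rho$ such that every such solution of initial depth less than $\rho$ converges to equilibrium. Let $\rho_r(\varepsilon)$ be the supremum of the recovery depth over all positive gains and rates.

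*Theorem 2:* For each fixed $r\ge1$, as $\varepsilon\to0^+$,

$$\rho_r(\varepsilon)=\Big(\frac12+o(1)\Big)\Big(\frac3{\varepsilon^2}\Big)^r.$$

The same formula holds if convergence is required for all initial filter states in $\Delta$.

For the model of [3], optimal tuning thus guarantees recovery down to

$$x_1x_2x_3=\exp\big(-(9/2+o(1))/\varepsilon^2\big),$$

and no further. The exponent $2r$ in Theorem 1 cannot be improved. This is also true among two-player games, since the single population dynamics are the restriction of those of $(A_\varepsilon,A_\varepsilon)$ to symmetric states.

We first derive an energy balance that is used in both halves of the proof. Order the gains increasingly and fix $m\in\{0,\dots,r\}$. Define

$$\Gamma=\sum_{k\le m}\gamma_k,\qquad G=1+\sum_{k>m}g_k,\qquad\pi_k=g_k/G\quad(k>m),$$

$$u=z-A_\varepsilon\sum_{k\le m}\gamma_k\eta_k,\qquad\bar y=x^*+\sum_{k>m}\pi_k\eta_k.$$

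The *scores* $u_i$ sum to zero. From here on, time is rescaled to $Gt$, and a prime denotes the derivative in this time. Then

$$u'=A_\varepsilon(x-\bar y),\qquad\bar y'=\sum_{k>m}\frac{\pi_k^2}{\gamma_k}(x-y_k).\tag{7}$$

Let $e$ be a vertex of $\Delta$ with the highest score, and put $E=(e-\bar y)^Tu$. Almost everywhere,

$$E'=\varepsilon|e-\bar y|^2+(e-\bar y)^TA_\varepsilon(x-e)-u^T\bar y'.\tag{8}$$

Since $z-u=O(\Gamma)$, we also have

$$u^Tx=\max_iu_i-O(\Gamma+1).\tag{9}$$

When $m=0$, we also use a smooth version of $E$. Let $h(z)=D(x^*,x)=\log(\frac13\sum_i\exp z_i)$, whose gradient on $\mathcal T$ is $x-x^*$. Then $\tilde E=h(z)-\bar y^Tz$ satisfies

$$\tilde E'=\varepsilon|x-\bar y|^2-z^T\bar y'.\tag{10}$$

*Lemma 4:* Suppose $\varepsilon\to0$ and $\rho/(\Gamma+1)\to\infty$. Restrict attention to time intervals on which $\bar y\to x^*$ uniformly, and let $N\to\infty$ sufficiently slowly. Within time $N\rho$ of any instant at which $E=\rho$, we have $E=(1+o(1))\rho$. On any window of length $N\rho$ containing such an instant, time averages satisfy

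$$\langle E'\rangle=\Big(\frac23+o(1)\Big)\varepsilon-\frac{\ell}{3\rho}-\langle u^T\bar y'\rangle,\tag{11}$$

where

$$-C(\Gamma+1)\le\ell\le(1+o(1))\Gamma+C.$$

If also $\Gamma\to\infty$ and $\lambda_k\rho/G\to\infty$ for all $k\le m$, then $\ell=(1+o(1))\Gamma$.

*Proof:* We have $E=(1+o(1))\max_iu_i$. While $\max_iu_i\in[\rho/2,2\rho]$, the action with the lowest score has probability $O(\exp(-\rho/2))$. Divide time into *legs* according to which action this is.

By symmetry, consider a leg on which it is action 3, and put $d=u_2-u_1$. By (7), $d'=1+o(1)$. Moreover,

$$\log\frac{x_2}{x_1}=d+\theta,\qquad\theta=\sum_{k\le m}\gamma_k\big[1-3y_{k,3}+\varepsilon(y_{k,2}-y_{k,1})\big].\tag{12}$$

Thus $-(2+\varepsilon)\Gamma\le\theta\le(1+\varepsilon)\Gamma$, and $|x-e|$ has integral $O(\Gamma+1)$ over the leg. The derivative of $\max_iu_i$ is $o(1)+O(|x-e|)$, so the maximum changes by $o(\rho)$.

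The leg ends when $u_1=u_3$. There $(u_3-u_1)'=2+o(1)$, so the next leg begins, with action 1 lowest. On a full leg, $d$ runs from $-(3/2+o(1))\rho$ to $(3/2+o(1))\rho$. This proves the first claim for slowly growing $N$. It also shows that a window contains $(1+o(1))N/3$ full legs and at most two partial ones.

Up to exponentially small errors, the middle term of (8) is $-(1+o(1))x_2$ for $d<0$, and $(1+o(1))x_1$ for $d>0$. The resulting loss of $E$ on a full leg is

$$(1+o(1))\int_{d<0}x_2\,\mathrm dd-(1+o(1))\int_{d>0}x_1\,\mathrm dd+o(1).$$

For constant $\theta$, the integrals over the two half-lines would be $\log(1+\exp\theta)$ and $\log(1+\exp(-\theta))$. The integrands are monotone in $\theta$, so the bounds on $\theta$ give the stated bounds on $\ell$. The partial legs contribute $O(\Gamma+1)$ in total, which is absorbed because $N\to\infty$. Finally, $|e-\bar y|^2\to2/3$.

Except on the first two legs of the window, the lowest action has already had probability $o(1)$ for a time at least $\rho$ when its leg begins. Under the additional assumptions, $y_{k,3}\to0$ in (12). Hence $\theta=(1+o(1))\Gamma$, which gives the last claim. ∎

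## VI. COUNTEREXAMPLES FOR EVERY CHOICE OF GAINS

We prove the upper bound in Theorem 2. Take any sequence of gains and rates, with $\varepsilon\to0$. The weights need not be bounded. Fix $K>1$ and put

$$b_k=\varepsilon(3K/\varepsilon^2)^k.$$

Let $m$ be the smallest index in $\{0,\dots,r\}$ with $\gamma_{m+1}>b_{m+1}$, where $\gamma_{r+1}=\infty$. We may assume that $m$ is constant along the sequence. If $m\ge1$, then $\Gamma\le(1+o(1))b_m$. Define

$$\rho=\begin{cases}\rho_0,&m=0,\\ b_m/\varepsilon,&0<m<r,\\ Kb_r/(2\varepsilon),&m=r,\end{cases}$$

where $\rho_0>0$ is a small constant depending on $K$. We show that, for small $\varepsilon$, no solution with $y_k(0)=x^*$ and initial depth in $[\rho,2\rho]$ converges to equilibrium.

*Step 1: The center $\bar y$ stays near equilibrium.* We claim that

$$\sup_{t\ge0}\sum_{k>m}\pi_k|\eta_k(t)|\to0.\tag{13}$$

Assume each $\pi_k$ has a limit, and call $k$ *heavy* if that limit is positive. Only heavy indices matter in (13). If there are any, let $q$ be the one with the smallest gain, and put $\bar\rho=\varepsilon^{1/3}\gamma_q$. Our choices give

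$$E(0)=o(\bar\rho),\qquad\frac{\Gamma+1}{\gamma_{m+1}}=O(\varepsilon),\qquad\frac{\Gamma+1}{\bar\rho}=O(\varepsilon^{2/3}).$$

Consider the maximal initial interval on which $|\eta_k|\le\varepsilon^{1/4}$ for all heavy $k$. There $\bar y\to x^*$ uniformly, so Lemma 4 applies at level $\bar\rho$.

By (7) and (9), filter $q$ contributes at least $c\varepsilon^{1/3}$ to $u^T\bar y'$ at that level. Every other filter contributes at least $-C(\Gamma+1)/\gamma_{m+1}\ge-C\varepsilon$. Thus (11) gives

$$\langle E'\rangle\le O(\varepsilon^{2/3})-c\varepsilon^{1/3}<0.$$

So $E$ cannot reach $\bar\rho$ for a first time, because it would have decreased over the preceding window. Hence $|u|\le C\bar\rho$ on the interval.

Apply Lemma 1, in the original time, to the filters $k>m$ with $f=A_\varepsilon^{-1}u$. For heavy $k$ it gives

$$|\eta_k|\le C\bar\rho/\gamma_q=C\varepsilon^{1/3}<\varepsilon^{1/4}.$$

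The interval is therefore all of $[0,\infty)$, and (13) follows.

*Step 2: The case $m=0$.* As $z\to0$, we have $z^T(x-x^*)=(3+o(1))|x-x^*|^2$. Choose $\rho_0$ so that

$$z^T(x-x^*)<3K|x-x^*|^2\qquad\text{on }\{h=\rho_0\}.$$

We have $\gamma_1>3K/\varepsilon$, $\sum_k\pi_k^2\le1$, and $z^T(x-x^*)\ge0$. So whenever $\tilde E=\rho_0$, equations (7), (10), and (13) give

$$\tilde E'\ge\varepsilon\Big(|x-x^*|^2-\frac{z^T(x-x^*)}{3K}-o(1)\Big)>0.$$

Hence $\tilde E\ge\rho_0$ forever.

*Step 3: The case $m\ge1$.* Each $(e-y_k)^Tu$ is nonnegative, and so is $(e-x^*)^Tu$. Therefore

$$u^T\bar y'\le\frac1{\gamma_{m+1}}\sum_{k>m}\pi_k(e-y_k)^Tu\le\frac E{\gamma_{m+1}}.$$

At level $\rho$, (11) now yields

$$\frac{\langle E'\rangle}{\varepsilon}\ge\begin{cases}\dfrac23-\dfrac13-\dfrac1{3K}-o(1),&m<r,\\[2mm]\dfrac23-\dfrac2{3K}-o(1),&m=r.\end{cases}$$

Both bounds are positive. Initially $E\ge\rho$. If $E$ ever fell to $\rho/2$, consider the last earlier time at which $E=\rho$. The window starting then would end before the fall, with $E>\rho$. This is a contradiction.

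In every case there is a nonconvergent solution of initial depth at most $\frac12K^{r+1}(3/\varepsilon^2)^r$. Letting $K\downarrow1$ proves the upper bound. ∎

## VII. ASYMPTOTICALLY OPTIMAL GAINS

We prove the lower bound in Theorem 2, for arbitrary initial filter states. Fix $K\in(0,1)$, and then $Q>1$ so large that $\kappa=1-1/Q$ satisfies $\kappa^2>K$. Set

$$\gamma_k=\varepsilon(3K/\varepsilon^2)^k,\qquad g_k=Q^{r+1-k},\qquad\lambda_k=g_k/\gamma_k.$$

For every $m<r$ we have $\pi_{m+1}\ge\kappa$. The weights are fixed, so Lemma 2 and (4) apply with $S=R$.

*Step 1: Boundedness.* Take $m=r$ and $\rho^*=K\gamma_r/(2\varepsilon)$. At any level $\rho\le\rho^*$ with $\rho/\gamma_r\to\infty$, Lemma 4 gives

$$\langle E'\rangle\le\frac{2\varepsilon}3\Big(1-\frac1K+o(1)\Big)<0.\tag{14}$$

Solutions of initial depth at most $K\rho^*$ start with $E\le(K+o(1))\rho^*$. By (14), they cannot reach $E=\rho^*$.

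Let $\Omega$ be the $\omega$-limit set of this compact set of initial conditions. Suppose that $v=\max_\Omega V>0$ along a sequence $\varepsilon\to0$.

*Step 2: Unbounded $v$.* If $v\to\infty$, Lemma 2(a) excludes $v=O(\gamma_1)$. It also excludes $v$ being comparable to any $\gamma_k$. So for some $m\in\{1,\dots,r\}$,

$$v/\gamma_m\to\infty,\qquad v/\gamma_{m+1}\to0.$$

Use this $m$ to define $E$. By (4), $\eta_k\to0$ on $\Omega$ for $k>m$, and $\rho=\max_\Omega E$ is comparable to $v$. On a window ending at the maximum point, $\langle E'\rangle\ge0$.

For $m=r$ this contradicts (14). For $m<r$, Lemma 4 and (9) give

$$\langle E'\rangle\le\Big(\frac23+o(1)\Big)\varepsilon-(1-o(1))\Big(\frac{\gamma_m}{3\rho}+\frac{\kappa^2\rho}{\gamma_{m+1}}\Big).$$

The last bracket is at least

$$2\kappa\sqrt{\frac{\gamma_m}{3\gamma_{m+1}}}=\frac{2\varepsilon}3\cdot\frac{\kappa}{\sqrt K}.$$

Since $\kappa>\sqrt K$, the average is negative, a contradiction.

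*Step 3: Bounded $v$.* Take $m=0$ and $Z=\max_\Omega|z|$. By (4), $\eta_k=O(\varepsilon Z)$. Thus $\tilde E=h(z)+o(Z^2)$, and (10) becomes

$$\tilde E'=\varepsilon\Big(|\nabla h|^2-\frac{\pi_1^2}{3K}z^T\nabla h+o(Z^2)\Big).\tag{15}$$

At a maximum point of $\tilde E$ on $\Omega$, $|z|$ is comparable to $Z$. If $Z\to0$, then $z^T\nabla h=(3+o(1))|\nabla h|^2$. So (15) is negative at that point, which is impossible.

Otherwise, by (7), the orbit through the maximum point converges on bounded time intervals to a solution of $z'=R\nabla h(z)$. This solution travels around a level curve of $h$ with speed $\sqrt3|\nabla h|$. Let $U$ be the enclosed region. The Laplacian of $h$ on $\mathcal T$ is $1-|x|^2\le2/3$. Over one period, the divergence theorem gives

$$\oint|\nabla h|^2\,dt=\frac1{\sqrt3}\iint_U(1-|x|^2)\le\frac{2\operatorname{area}(U)}{3\sqrt3}=\frac13\oint z^T\nabla h\,dt.$$

Since $\pi_1^2>K$, the integral of (15) over the period preceding the maximum point is negative. This is again impossible.

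So for small $\varepsilon$, $\Omega$ is the stationary point. It attracts every solution of initial depth at most

$$K\rho^*=\tfrac12K^{r+2}(3/\varepsilon^2)^r.$$

Letting $K\uparrow1$ completes the proof of Theorem 2. ∎

## VIII. CONCLUDING REMARKS

The large basin suggested in [3] exists near every nondegenerate zero-sum game with a completely mixed equilibrium. In weakly unstable rock-paper-scissors, its depth has a limit that no tuning can pass, and each additional filter multiplies that limit by asymptotically $3/\varepsilon^2$.

The upper bound concerns parallel filters with positive gains, applied identically to all actions. Whether signed gains or complex poles can do better with the same number of states remains open. So does the growth of $\rho_r(\varepsilon)$ in $r$ for fixed $\varepsilon$.
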